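# A Polynomial Gap between Regret and Pseudo-Regret in the Contextual Bandit Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much an adversary in the $K$-armed, $T$-round contextual bandit game gains by naming the comparison policy after the game instead of before it. For decision stumps on $n$ points, the minimax expected regret is $\Theta(\sqrt{TK\ln n})$, while the minimax pseudo-regret is $\sqrt{T(K+\ln n)}$ up to factors logarithmic in $K$ and $T$. Up to such factors their ratio can be $\sqrt K$, the largest possible for any policy class. The lower bound also determines the expected regret, up to a logarithmic factor, for every class that is closed under relabeling the arms.

*Keywords:* online learning, contextual bandit problem, adaptive adversary, pseudo-regret, Littlestone dimension

## 1. Introduction

The *contextual bandit game* is played for $T$ rounds with $K$ arms and a known class $\Pi$ of policies, which map contexts to arms. In every round the adversary shows a context and secretly assigns a loss to each arm. The player picks an arm and sees only that arm's loss. The player's regret is its total loss minus that of a policy named by the adversary. If the policy must be named before the first round, the minimax expected regret is called the minimax *pseudo-regret*. Otherwise the adversary simply names the best policy in hindsight.

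Nakamura, Helmbold and Warmuth [1] studied the game without contexts in which one arm must remain lossless. An oblivious adversary forces $(K-1)/2$ mistakes there, and an adaptive one forces $K-1-\Theta(1/T)$. This factor of two comes entirely from choosing the lossless arm late. If the arm is fixed in advance, then trying the arms in random order costs at most $(K-1)/2$ expected mistakes, however the losses react to the player. We ask how large this effect can be.

The standard results suggest that it is small. With $N$ policies, the bound $O(\sqrt{KT\ln N})$ holds for both notions of regret [2, 3]. Without contexts the two notions differ by a factor $O(\sqrt{\ln K})$ [4], and lower bounds with such logarithmic factors appear in [5, 6]. Adaptivity is known to hurt particular algorithms [7] and to rule out some simultaneous guarantees [8]. The closest work is by Filmus, Hanneke, Mehalel and Moran [9], who found a gap of order $K$ between oblivious and adaptive mistake bounds in bandit classification. Their example restricts the allowed sequences of examples, and they leave the case of ordinary function classes open. We know of no earlier polynomial gap between the minimax regret and pseudo-regret of a policy class.

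We show that such a gap occurs for *decision stumps*. A stump compares a context in $\{1,\dots,n\}$ with a threshold and plays one of two arms. For $n\ge K$ and $T\ge K\log_2(n+1)$, we prove that

$$
\text{minimax regret}=\Theta\big(\sqrt{TK\ln n}\big),\qquad
\text{minimax pseudo-regret}=O\big(\sqrt{T\ln K\,(\ln n+K\ln T)}\big).
$$

The costs of finding the arms and of finding the threshold are multiplied in the first game and added in the second. With $K$-bit contexts and $T=K^2$, the regret is $\Omega(T)$ while the pseudo-regret is $O(T^{3/4}\ln T)$.

Our adversary runs a binary search on the threshold and spends $m$ rounds on each step. During a step it gives one secret arm a bias of order $\sqrt{K/m}$ with a random sign. It would like the policy to use this arm exactly when the sign is favorable. But the next context reveals the direction taken, and the player could identify the arm by comparing these directions with its observations. So the adversary waits until the step is over, and bases the direction on the part of the bias that the player's samples failed to show. The direction is still correlated with the true losses, but it is independent of everything the player has seen. An adversary that has already named its threshold cannot do this.

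The argument gives the lower bound $\Omega(\sqrt{KdT})$ for every class of Littlestone dimension $d$ that is closed under relabeling the arms. Daniely and Helbertal [10] showed that this rate is tight up to logarithms for the worst class. Our bound holds class by class, and stumps show that it fails for pseudo-regret.

We hide the bias by subtracting its posterior mean, an idea familiar from filtering and from Kyle's model of insider trading [11]. The upper bound uses the information-theoretic analysis of Thompson sampling [12] with the minimax theorem, as in [13]. Its new ingredient is a decomposition in which learning the threshold does not incur the factor $K$.

Sec. 2 defines the games. Sec. 3 analyzes a single step of the adversary, which we call the *hiding game*, and Sec. 4 proves the regret bounds. Sec. 5 treats the noise-free and full-information variations. In the noise-free one, the factor two of [1] can grow to nearly $K$. Sec. 6 lists open problems.

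## 2. Problem Setting

Let $[K]=\{1,\dots,K\}$ with $K\ge2$, let $X$ be a finite set of contexts, and let $\Pi\subseteq[K]^X$. At time $t=1,\dots,T$ the adversary picks $x_t\in X$ and $\boldsymbol\ell_t\in\{0,1\}^K$. The player sees $x_t$, chooses an arm $I_t$, and observes $O_t=(I_t,\ell_{t,I_t})$. Both may randomize. The adversary also names a policy $\pi^*\in\Pi$, which the player does not see. The player minimizes, and the adversary maximizes,

$$
\mathbb E\Big[\sum_{t=1}^T\big(\ell_{t,I_t}-\ell_{t,\pi^*(x_t)}\big)\Big].
$$

We consider three kinds of adversary.

- An *oblivious* adversary fixes $\pi^*$, the contexts and the losses in advance.
- A *committed* adversary fixes $\pi^*$ in advance, but $(x_t,\boldsymbol\ell_t)$ may depend on $I_1,\dots,I_{t-1}$.
- An *adaptive* adversary chooses contexts and losses in the same way, and names $\pi^*$ after round $T$.

The corresponding minimax values satisfy $R^{\rm obl}_T(\Pi)\le R^{\rm com}_T(\Pi)\le R^{\rm ad}_T(\Pi)$. The second is the minimax pseudo-regret and the third is the minimax expected regret.

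Consider a complete binary tree whose internal nodes are labeled by contexts, and in which the two edges leaving a node are labeled by distinct arms. The tree is *shattered* if, for every root-to-leaf path, some policy plays at each node of the path the arm on the path's next edge. The *Littlestone dimension* $d(\Pi)$ is the largest depth of a shattered tree [14]. We assume $d(\Pi)\ge1$.

We call $\Pi$ *symmetric* if $\pi+\sigma\in\Pi$ for all $\pi\in\Pi$ and $\sigma\in[K]$, where arms are added modulo $K$. Every class closed under permutations of the arms is symmetric.

The class $\mathcal S_{K,n}$ of *stumps* has $X=[n]$. For $y=(y_0,y_1)\in[K]^2$ and $\theta\in\{0,\dots,n\}$, it contains the policy that plays $y_1$ when $x\le\theta$ and $y_0$ otherwise. This class is symmetric and has at most $K^2(n+1)$ members. Binary search gives $d(\mathcal S_{K,n})\ge\lfloor\log_2(n+1)\rfloor$.

We use the following known facts, in which $d=d(\Pi)$. All implied constants in this paper are absolute.

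**F1** With advice from $N\ge2$ experts, a player can achieve expected regret $O(\sqrt{KT\ln N})$ to the best expert in hindsight, even if advice and losses are chosen adaptively. This follows by integrating the tail bound for Exp4-IX [3].

**F2** There are at most $(KT+1)^d$ experts, each computing its advice from the contexts seen so far, such that on every context sequence every policy agrees with one of them in all $T$ rounds [14, 15]. With F1, this gives $R^{\rm ad}_T(\Pi)=O(\sqrt{KdT\ln(KT)})$.

**F3** An oblivious adversary can force regret $\Omega(\min\{T,\sqrt{dT}\})$, even when all losses are revealed [14, 15]. Under bandit feedback it can force $\Omega(\sqrt{KT})$ if $T\ge K$ and $\Pi$ contains all constant policies [2].

The *hiding game* has $m$ rounds and no contexts. The adversary is given two distinct arms $a_+$ and $a_-$. After the last round it announces a sign $\xi\in\{+1,-1\}$. The *record* consists of the player's observations and $\xi$. The adversary wants arm $a_\xi$ to have small loss, while the record reveals nothing about $a_+$ and $a_-$.

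We write $\mathrm H$ for entropy and $\mathrm{MI}$ for mutual information, both in nats.

## 3. A Loss Bound for the Hiding Game

Algorithm Hide&Choose keeps a secret sign $\zeta$ and a number $h_t$, which turns out to be the conditional mean of $\zeta$ given the observations. Both the bias and the announcement are driven by the residual $\zeta-h_t$.

**Algorithm 1: Adversary Hide&Choose$(m,a_+,a_-,\varepsilon)$**, where $0<\varepsilon\le1/4$.

1. Draw $\zeta$ uniformly from $\{+1,-1\}$ and set $h_1=0$.
2. For $t=1,\dots,m$:
   - Draw the losses independently. Arm $a_+$ has loss 1 with probability $\frac12-\varepsilon(\zeta-h_t)$, and every other arm has loss 1 with probability $\frac12$.
   - If $I_t=a_+$, set $h_{t+1}=h_t+2\varepsilon(1-2\ell_{t,a_+})(1-h_t^2)$. Otherwise set $h_{t+1}=h_t$.
3. Announce $\xi=+1$ with probability $\frac12+\frac14(\zeta-h_{m+1})$, and $\xi=-1$ otherwise.

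**Theorem 1.** *Let any player face Hide&Choose, and let $N_+$ be the number of times it chooses $a_+$.*

1. *Each observed loss, and the sign $\xi$, is a fair coin independent of the player's randomness and of the earlier part of the record.*
2. *The announced arm satisfies*
$$
\mathbb E\sum_{t=1}^m\ell_{t,a_\xi}\le\frac m2-\frac\varepsilon4\Big(m-(1+4\varepsilon^2m)\,\mathbb EN_+\Big).
$$

(Proof) Fix the player's randomness. We show by induction that $h_t=\mathbb E[\zeta\mid O_1,\dots,O_{t-1}]$. This implies $|h_t|\le1$, so the probabilities in the algorithm lie in $[0,1]$.

If $I_t\ne a_+$, the observed loss is a fair coin independent of $\zeta$, and the conditional mean does not change. If $I_t=a_+$, the observed loss equals $b\in\{0,1\}$ with probability $\frac12+\varepsilon(1-2b)(\zeta-h_t)$ given $\zeta$. Averaging over $\zeta$ gives $\frac12$. By Bayes' rule the new conditional mean is

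$$
2\,\mathbb E\Big[\zeta\Big(\tfrac12+\varepsilon(1-2b)(\zeta-h_t)\Big)\;\Big|\;O_1,\dots,O_{t-1}\Big]=h_t+2\varepsilon(1-2b)(1-h_t^2).
$$

This completes the induction. Put $h=h_{m+1}$. The residual $\zeta-h$ has mean zero given all observations, so $\xi$ is also a fair coin. This proves the first claim.

Let $L_+$ and $L_-$ be the total losses of $a_+$ and $a_-$. Both have mean $m/2$. The loss of $a_\xi$ is $\frac12(L_++L_-)+\frac\xi2(L_+-L_-)$. Given $\zeta$ and all losses, $\xi$ has mean $(\zeta-h)/2$. Hence

$$
\mathbb E\sum_{t=1}^m\ell_{t,a_\xi}=\frac m2+\frac14\,\mathbb E\big[(\zeta-h)(L_+-L_-)\big]. \tag{1}
$$

Condition on $O_1,\dots,O_m$ and expand $L_+-L_-$ into single losses. An observed loss is now a constant, so it contributes zero to the last expectation. An unobserved loss has no effect on later rounds. Thus, given also $\zeta$, it has mean $\frac12$ on arm $a_-$ and mean $\frac12-\varepsilon(\zeta-h_t)$ on arm $a_+$. The former contributes zero, and the latter contributes

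$$
-\varepsilon\,\mathbb E\big[(\zeta-h)(\zeta-h_t)\mid O_1,\dots,O_m\big]=-\varepsilon(1-h^2).
$$

The last expectation in Eq. (1) is therefore $-\varepsilon\,\mathbb E[(m-N_+)(1-h^2)]$.

The martingale $h_t$ moves only when $a_+$ is chosen, and then by at most $2\varepsilon$. So $\mathbb Eh^2\le4\varepsilon^2\,\mathbb EN_+$. The second claim follows from $(m-N_+)(1-h^2)\ge m-N_+-mh^2$. □

## 4. Regret Bounds for the Contextual Bandit Game

We begin with the player's side, for stumps and a committed adversary. Both sides have finitely many deterministic strategies. By the minimax theorem, it suffices to fix an arbitrary distribution over deterministic committed adversaries and to find a good player who knows that distribution.

Let $(Y,\Theta)$ be the parameters of the named stump, and let $A_t=\pi^*(x_t)$. The player's view just before its $t$th choice is

$$
W_t=(x_1,O_1,\dots,x_{t-1},O_{t-1},x_t),
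$$

and $W_0$ is empty. The player uses Thompson sampling.

**Algorithm 2: Player ProbMatching.** At time $t$, use fresh randomness to choose arm $a$ with probability $P\{A_t=a\mid W_t\}$.

Given $W_t$, the choice $I_t$ is independent of $(Y,\Theta,\boldsymbol\ell_t)$. This is the only consequence of commitment that we use.

The first lemma is a form of the information-ratio inequality of [12].

**Lemma 1.** *Let an arm $A$, a vector $\boldsymbol\ell\in\{0,1\}^K$, a finite-valued variable $V$ and an event $E$ be jointly distributed, and let $V'$ be a function of $V$. Let $I$ be independent of all of these and distributed as $A$, and put $O=(I,\ell_I)$. Write $\bar\ell_a(V)=\mathbb E[\ell_a\mid V]$. Then*

$$
\mathbb E\big[\mathbb 1_E\,(\bar\ell_A(V')-\bar\ell_A(V))\big]\le\sqrt{\frac\chi2\,\mathrm{MI}(V;O\mid V')},
\qquad\text{where }\ \chi=\sum_{a}\max_vP\{A=a,E\mid V=v\}\le K.
$$

(Proof) Put $p(a)=P\{A=a\}$ and $w_v(a)=P\{A=a,E\mid V=v\}$. Let $\delta_{v,a}$ be the value of $\bar\ell_a(V')-\bar\ell_a(V)$ when $V=v$. We sum only over arms with $p(a)>0$. By the Cauchy–Schwarz inequality, the left-hand side is

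$$
\sum_{v,a}P(v)w_v(a)\delta_{v,a}\le\Big(\sum_{v,a}\frac{P(v)w_v(a)^2}{p(a)}\Big)^{1/2}\Big(\sum_{v,a}P(v)p(a)\delta_{v,a}^2\Big)^{1/2}.
$$

The first sum on the right is at most $\chi$, because $\sum_vP(v)w_v(a)\le p(a)$. By the independence of $I$, we have $\mathrm{MI}(V;O\mid V')=\sum_ap(a)\,\mathrm{MI}(V;\ell_a\mid V')$. By Pinsker's inequality, this is at least twice the second sum. □

Applying the lemma with $V=(Y,\Theta)$ and $\chi\le K$ gives the usual bound $O(\sqrt{KT\ln(Kn)})$. To improve it, we will separate the hidden states into two groups. In one group $A_t$ has a short description. In the other, $\chi$ is small. We need the following proposition, whose proof is in Appendix A.

**Proposition 1.** *Let $q_0,\dots,q_T$ be a martingale whose values are probability distributions on a finite set $\mathcal Y$, and put $g=1+\ln|\mathcal Y|$. For every integer $j\ge0$,*

$$
P\Big\{\sum_{y\in\mathcal Y}\max_{0\le t\le T}q_t(y)>2gj\Big\}\le2^{-j}.
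$$

The contexts $x_1,\dots,x_t$ divide the thresholds into at most $t+1$ intervals, according to the outcomes of the comparisons $x_s\le\theta$. We call these intervals *$t$-cells*. Let $Z_t$ be the $t$-cell containing $\Theta$, so that $Z_0=\{0,\dots,n\}$. A context $x$ *splits* a cell if the cell contains both $x-1$ and $x$. For each $s$, a context splits at most one $s$-cell, and the cells that it splits are nested.

The pair $(W_t,Z_t)$ determines all earlier such pairs. Hence

$$
q_t(y)=P\{Y=y\mid W_t,Z_t\}\qquad(y\in[K]^2)
$$

is a martingale. Put

$$
Q_t(y)=\max_{0\le s\le t}q_s(y),\qquad G_t=\sum_yQ_t(y),\qquad g=1+2\ln K.
$$

We use four notions at time $t$.

- The *level* is $\lceil G_t/(2g)\rceil\ge1$. It is a function of $(W_t,Z_t)$.
- The *rank* is the least integer $r\ge0$ with $Q_t(Y)\le2^r/K^2$. It is at most $\lceil2\log_2K\rceil$.
- The *anchor* is the cell $Z_{\tau_t}$, where $\tau_t\in\{0,\dots,t\}$ is the first time at which the rank had its current value.
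- Round $t$ is *hard* if $x_t$ splits the anchor, and *easy* otherwise.

The last three are functions of $(W_t,Z_t,Y)$. The level and the rank never decrease. The rank is the same at times $\tau_t$ and $t$, so

$$
q_t(Y)\le K^{-2}+2Q_{\tau_t}(Y). \tag{2}
$$

Let $E_{t,j}$ be the event that round $t$ is hard and has level $j$.

**Lemma 2.** *For every value of $W_t$ and every $j\ge1$,*

$$
\sum_a\max_zP\{A_t=a,\,E_{t,j}\mid W_t,Z_t=z\}\le10gj.
$$

(Proof) Fix $W_t$. Call a value $(y,z)$ of $(Y,Z_t)$ *relevant* if it has positive conditional probability and makes $E_{t,j}$ true. We may assume that a relevant pair exists. Choose one whose time $\tau_t$ is largest, call this time $\tau^*$, and let $Q^*$ be the function $Q_{\tau^*}$ of that pair. Its level at time $t$ is $j$, so $\sum_yQ^*(y)\le2gj$.

Take any relevant pair $(y,z)$, and let $\tau\le\tau^*$ be its value of $\tau_t$. Its anchor and the anchor of the chosen pair are both split by $x_t$, so the former contains the latter. The two pairs therefore have the same cells $Z_0,\dots,Z_\tau$, and hence the same distributions $q_0,\dots,q_\tau$. Thus $Q_\tau(y)\le Q^*(y)$, and Ineq. (2) gives

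$$
P\{Y=y\mid W_t,Z_t=z\}\le K^{-2}+2Q^*(y).
$$

The right-hand side does not depend on $z$. Since $A_t=a$ requires $a\in\{y_0,y_1\}$, the sum in the lemma is at most

$$
\sum_a\ \sum_{y:\,a\in\{y_0,y_1\}}\big(K^{-2}+2Q^*(y)\big)\le2(1+4gj)\le10gj.\qquad\square
$$

Define $V_t^0=A_t$ if round $t$ is easy, and $V_t^0=\bot$ otherwise. For $j\ge1$, define $V_t^j=Z_t$ if the level at time $t$ is at least $j$, and $V_t^j=\bot$ otherwise. All of these are functions of $(W_t,Y,\Theta)$.

**Lemma 3.** *Put $\Lambda=\ln(eT(n+1))$. Then*

$$
\sum_{t=1}^T\mathrm{MI}(Y;O_t\mid W_t,Z_t)\le2\ln K, \tag{3}
$$

$$
\sum_{t=1}^T\mathrm{MI}(V_t^0;O_t\mid W_t)\le2\ln K+2\lceil2\log_2K\rceil\ln(T+1), \tag{4}
$$

$$
\sum_{t=1}^T\mathrm{MI}(V_t^j;O_t\mid W_t)\le2^{1-j}j\Lambda\qquad(j\ge1). \tag{5}
$$

(Proof) The pair $(W_{t+1},Z_{t+1})$ determines $(W_t,Z_t,O_t)$. So the chain rule bounds the sum in (3) by $\mathrm H(Y)\le2\ln K$.

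For the other two bounds, suppose that $C$ is a random variable such that each $V_t$ is a function of $(C,W_t)$. By data processing and the chain rule,

$$
\sum_t\mathrm{MI}(V_t;O_t\mid W_t)\le\sum_t\mathrm{MI}(C;O_t\mid W_t)\le\mathrm H(C). \tag{6}
$$

Here $C$ may depend on the whole course of the game.

For (4), let $C$ consist of $Y$ and one entry for each $r=1,\dots,\lceil2\log_2K\rceil$. If the rank changes to $r$ at a time $s\in[T]$, the entry records $s$ and the position of $Z_s$ among the $s$-cells. Otherwise the entry is blank. Each entry has at most $(T+1)^2$ possible values.

From $C$ and $W_t$ we recover the anchor. It is the recorded cell with the latest time $s\le t$, or $Z_0$ if there is none. We then know whether round $t$ is easy. If it is, all thresholds in the anchor compare with $x_t$ in the same way, so $Y$ determines $A_t$. Thus $(C,W_t)$ determines $V_t^0$, and (4) follows from (6).

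For (5), let $C$ record $\Theta$ and the first $t\in[T]$ at which the level is at least $j$. Let $C$ be blank if there is no such $t$. Then $(C,W_t)$ determines $V_t^j$. By Proposition 1, $C$ is non-blank with some probability $u\le2^{1-j}$. It has at most $T(n+1)$ non-blank values, so

$$
\mathrm H(C)\le u\ln\frac{eT(n+1)}u\le2^{1-j}\big(\Lambda+(j-1)\ln2\big)\le2^{1-j}j\Lambda.
$$

The second inequality holds because the expression in $u$ is increasing on $(0,1]$. □

**Theorem 2.** *For all $K,T\ge2$ and $n\ge1$,*

$$
R_T^{\rm com}(\mathcal S_{K,n})=O\Big(\sqrt{T\ln K\,(\ln n+K\ln T)}\Big).
$$

(Proof) Condition on $W_t$. We use the notation of Lemma 1 for the vector $\boldsymbol\ell_t$, and write $\bar\ell_a$ for the conditional mean of $\ell_{t,a}$ given $W_t$ alone. The player's expected loss is $\mathbb E\bar\ell_{A_t}$. On the event $E_{t,j}$ we have $\bar\ell_a(V_t^j)=\bar\ell_a(Z_t)$ for every $a$. Also, $(Y,Z_t)$ determines both $A_t$ and whether the round is hard. So the expected regret in round $t$ equals

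$$
\mathbb E\big[\mathbb 1_{\rm easy}\,(\bar\ell_{A_t}-\bar\ell_{A_t}(V_t^0))\big]
+\mathbb E\big[\mathbb 1_{\rm hard}\,(\bar\ell_{A_t}(Z_t)-\bar\ell_{A_t}(Y,Z_t))\big]
+\sum_{j\ge1}\mathbb E\big[\mathbb 1_{E_{t,j}}(\bar\ell_{A_t}-\bar\ell_{A_t}(V_t^j))\big].
$$

Apply Lemma 1 to each term, with the following choices.

- In the first term, $V=V_t^0$, $V'$ is constant, and $\chi\le K$.
- In the second term, $V=(Y,Z_t)$, $V'=Z_t$, and $\chi\le K$.
- In the $j$th term of the sum, $V=V_t^j$, $V'$ is constant, and $\chi\le10gj$ by Lemma 2.

Average over $W_t$ and sum over $t$, using the concavity of the square root. By Lemma 3, the expected regret of ProbMatching is at most

$$
\sqrt{KT\big(\ln K+\lceil2\log_2K\rceil\ln(T+1)\big)}+\sqrt{KT\ln K}+\sqrt{5gT\Lambda}\,\sum_{j\ge1}j\,2^{(1-j)/2}.
$$

The series sums to less than 12, so this bound has the stated order. It holds for every distribution over committed adversaries, and the minimax theorem completes the proof. □

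We now turn to the adaptive adversary. It walks down a shattered tree and plays one hiding game at each node.

**Algorithm 3: Adversary RepeatH&C**, for a symmetric class $\Pi$ with $d=d(\Pi)$ and $T\ge Kd$.

1. Set $m=\lfloor T/d\rfloor$ and $\varepsilon=\frac14\sqrt{K/m}$. Draw $\sigma$ uniformly from $[K]$. Start at the root of a shattered tree of depth $d$.
2. Repeat $d$ times:
   - Let the current node have context $x$ and edge labels $b_+,b_-$.
   - Show $x$ for $m$ rounds while running Hide&Choose$(m,b_++\sigma,b_-+\sigma,\varepsilon)$.
   - Follow the edge labeled $b_\xi$.
3. Give zero losses in any remaining rounds. Name $\pi+\sigma$, where $\pi$ is a policy realizing the path taken.

**Theorem 3.** *Let $\Pi$ be symmetric, $d=d(\Pi)$ and $T\ge Kd$. Then RepeatH&C forces every player to have expected regret at least $\sqrt{KdT}/91$. Consequently,*

$$
\frac1{91}\sqrt{KdT}\le R^{\rm ad}_T(\Pi)\le O\big(\sqrt{KdT\ln(KT)}\big).
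$$

(Proof) We have $m\ge K$, so $\varepsilon\le1/4$. The named policy belongs to $\Pi$ by symmetry, and it plays the announced arm in every hiding game.

Fix $\sigma$ and apply the first part of Theorem 1 to the hiding games in turn. All observed losses and all announced signs are independent fair coins. So the player's expected loss is $m/2$ in each game. Moreover, the joint distribution of the path and the player's choices does not depend on $\sigma$.

It follows that, on average over $\sigma$, the arm $b_++\sigma$ is chosen $m/K$ times in expectation in each game. By the second part of Theorem 1, each game contributes expected regret at least

$$
\frac{\varepsilon m}4\Big(1-\frac1K-\frac{4\varepsilon^2m}K\Big)=\frac{\sqrt{Km}}{16}\Big(\frac34-\frac1K\Big)\ge\frac{\sqrt{Km}}{64}.
$$

There are $d$ games and $m\ge T/(2d)$, which gives the lower bound. The upper bound is F2. □

**Corollary 1.** *If $n\ge K$ and $T\ge K\log_2(n+1)$, then*

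$$
R^{\rm ad}_T(\mathcal S_{K,n})=\Theta\big(\sqrt{TK\ln n}\big)
$$

*and*

$$
\Omega\big(\sqrt{T(K+\ln n)}\big)\le R^{\rm obl}_T(\mathcal S_{K,n})\le R^{\rm com}_T(\mathcal S_{K,n})\le O\big(\sqrt{T\ln K\,(\ln n+K\ln T)}\big).
$$

(Proof) The lower bound of Theorem 3 holds with $d$ replaced by the depth of any shattered tree. Use the binary search tree of depth $\lfloor\log_2(n+1)\rfloor$. The matching upper bound is F1 with $N\le K^2(n+1)$. The second display follows from F3 and Theorem 2. □

**Corollary 2.** *Every class satisfies $R^{\rm ad}_T(\Pi)/R^{\rm obl}_T(\Pi)=O(\sqrt{K\ln(KT)})$. If $n\ge T^K$ and $T\ge K\log_2(n+1)$, then*

$$
R^{\rm ad}_T(\mathcal S_{K,n})\big/R^{\rm com}_T(\mathcal S_{K,n})=\Omega\big(\sqrt{K/\ln K}\big).
$$

(Proof) The first claim follows from F2, F3 and $R_T^{\rm ad}\le T$. The second follows from Corollary 1, since $K\ln T\le\ln n$. □

The conditions of the second claim can be met with $T=O(K^2\ln K)$ and contexts of $O(K\ln K)$ bits. The two bounds then differ by a factor $O(\ln K)$.

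**Remark 1.** *The regret is at most $T$. So a regret bound that holds with probability $1-1/T$ against adaptively chosen contexts and losses also bounds $R^{\rm ad}_T$, up to an additive 1. Corollary 2 thus rules out any general conversion of pseudo-regret bounds into such high-probability bounds that loses only factors logarithmic in $K$ and $T$.*

**Remark 2.** *RepeatH&C does not need to know the player's algorithm. It uses only the arms that the player has chosen.*

## 5. Comparison with variations on the model

### 5.1. Noise-free Setting

Following [1], we now require the named policy to have zero loss. The regret is then the expected number of mistakes. Write $M^{\rm ad}_T(\Pi)$ and $M^{\rm obl}_T(\Pi)$ for the minimax values.

Consider complete $K$-ary trees with a context at each internal node and one outgoing edge for each arm. The *bandit Littlestone dimension* $D(\Pi)$ is the largest depth of such a tree in which, for every root-to-leaf path, some policy avoids at each node the arm on the path's next edge. It is the optimal mistake bound for deterministic players [14]. The waiting idea of [1] shows that randomization does not improve on it in a long game.

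**Theorem 4.** *If $T\ge D=D(\Pi)\ge1$, then*

$$
D\Big(1-\frac K{\lfloor T/D\rfloor}\Big)\le M^{\rm ad}_T(\Pi)\le D.
$$

(Proof) For the upper bound, keep the policies that are consistent with the mistakes so far, and give the empty class dimension $-1$. At every context there is an arm whose exclusion lowers the dimension, since otherwise a deeper tree would exist. The player chooses such an arm, as in [14].

For the lower bound, spend $m=\lfloor T/D\rfloor$ rounds at each node of a path through a tree of depth $D$, showing that node's context. Pick one of these rounds uniformly at random. Give zero losses up to and including that round. For the remaining rounds at this node, give loss 1 only to the arm chosen in that round. Then follow that arm's edge. At the end, some policy is lossless.

Fix the player's randomness and the earlier play, and consider the $m$ arms it would choose under zero losses. It avoids a mistake at this node only if the selected round is the last occurrence of an arm in that sequence. This has probability at most $K/m$. □

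Let $\mathcal E_K$ be the following class on $X=[K^2]$. A policy has a main arm $y\in[K-1]$ and at most $K$ exceptional contexts. It plays arm $K$ on the exceptional contexts and $y$ elsewhere. Classes of constant functions with exceptions are also used for separations in [9].

**Theorem 5.** *We have $\lim_{T\to\infty}M^{\rm ad}_T(\mathcal E_K)\ge K(K-1)$, while $M^{\rm obl}_T(\mathcal E_K)=O(K\ln^2K)$ for every $T$.*

(Proof) Take a tree of depth $K(K-1)$ whose $i$th layer carries context $i$. On any path, some $y\in[K-1]$ labels at most $K$ edges. The policy with main arm $y$ and exceptions at those contexts avoids the whole path. The first claim now follows from Theorem 4.

For the second claim, call a context *marked* once the player has made a mistake on it. At a marked context the player chooses arm $K$ until that arm fails there. The context is then known to be non-exceptional. At such contexts the player chooses any arm of $[K-1]$ that has not yet failed at a context known to be non-exceptional. This last rule causes fewer than $K$ mistakes in total. So it suffices to bound the number of mistakes at unmarked contexts.

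At unmarked contexts the player proceeds in runs. Put $\lambda=\lceil\log_2K\rceil$. A run starts with the live set $B=[K-1]$, a zero counter for each arm, and an independent uniform ordering of $[K-1]$ for each context. The player chooses the first live arm in the current context's ordering. After a mistake it increments that arm's counter, and removes the arm from $B$ if the counter is at least $4\lambda K/|B|$. The run ends when $B$ is empty. A run contains at most $\sum_{r<K}(4\lambda K/r+1)=O(K\ln^2K)$ mistakes.

Let $y$ be the main arm of the lossless policy. It can fail only at exceptional contexts. Fix an exceptional context $x$ that is unmarked when the run starts, and condition on all randomness except this run's ordering for $x$. The adversary is oblivious. So, until $x$ is marked, $B$ follows a decreasing chain of sets that does not depend on that ordering.

If $y$ causes $x$ to be marked while $|B|\ge r$, then $y$ must come first within the smallest set of the chain that contains $y$ and has size at least $r$. This has probability at most $1/r$. Hence the expected number of increments to $y$'s counter while $|B|\ge r$ is at most $K/r$.

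Removing $y$ while $2^i\le|B|<2^{i+1}$ requires a counter of at least $2\lambda K/2^i$. By Markov's inequality, this has probability at most $1/(2\lambda)$. Summing over $i=0,\dots,\lambda-1$ shows that each run ends with conditional probability at most $1/2$. The expected number of runs is therefore at most two. □

This gap is the largest possible up to logarithmic factors. Indeed, $D(\Pi)=O(d(\Pi)K\ln K)$ by [16], and a random path through a shattered tree gives $M^{\rm obl}_T(\Pi)\ge\min\{T,d(\Pi)\}/2$.

### 5.2. Full-information Setting

When the whole loss vector is revealed, exponential weights achieves regret $O(\sqrt{T\ln|\Pi|})$ against an adaptive adversary [17]. By F3, the value for stumps is $\Theta(\sqrt{T\ln n})$ for all three adversaries, under the conditions of Corollary 1.

### 5.3. Comparison

Table 1 collects the bounds for stumps. When $\ln n\ge K\ln T$, bandit feedback costs only a factor $O(\sqrt{\ln K})$ against a committed adversary. Against an adaptive adversary it costs a factor $\Theta(\sqrt K)$.

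**Table 1.** Minimax values for $\mathcal S_{K,n}$, where $n\ge K$ and $T\ge K\log_2(n+1)$. Constant factors are omitted.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Full information | $\sqrt{T\ln n}$ | $\sqrt{T\ln n}$ |
| Bandit, oblivious or committed adversary | $\sqrt{T(K+\ln n)}$ | $\sqrt{T\ln K\,(K\ln T+\ln n)}$ |
| Bandit, adaptive adversary | $\sqrt{TK\ln n}$ | $\sqrt{TK\ln n}$ |

## 6. Concluding Remarks

Up to logarithmic factors, adaptivity can multiply the minimax regret of a policy class by $\sqrt K$ and its noise-free mistake bound by $K$, and by no more. For stumps, almost all of the gain in regret comes from naming the policy late.

Three questions remain open. First, the term $K\ln T$ in Theorem 2 means that our gap requires $\ln n$ to be much larger than $\ln T$. We do not know whether a polynomial gap persists for a fixed class as $T\to\infty$. Second, the player in Theorem 2 comes from the minimax theorem, and we have no efficient algorithm with the same guarantee. Third, our adversaries may give zero loss to several arms at once, as in [1]. The results therefore do not settle the question of [9], where each context has exactly one correct label.

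## Appendix A. Proof of Proposition 1

(Proof) Let $(\mathcal F_t)$ be the filtration of the martingale. Put $G_t=\sum_y\max_{s\le t}q_s(y)$ and $G_{-1}=0$. Let $\rho$ be a stopping time, and work on the event $\rho\le T$. By Doob's maximal inequality,

$$
\mathbb E\Big[\max_{\rho\le s\le T}q_s(y)\;\Big|\;\mathcal F_\rho\Big]\le\int_0^1\min\Big\{1,\frac{q_\rho(y)}u\Big\}\,du=q_\rho(y)\Big(1+\ln\frac1{q_\rho(y)}\Big),
$$

where the last expression is zero when $q_\rho(y)=0$. We have $G_T-G_{\rho-1}\le\sum_y\max_{\rho\le s\le T}q_s(y)$, and the entropy of $q_\rho$ is at most $\ln|\mathcal Y|$. Summing over $y$ therefore gives

$$
\mathbb E[G_T-G_{\rho-1}\mid\mathcal F_\rho]\le g. \tag{A.1}
$$

Now let $\rho$ be the first time at which $G_t>2gj$. Then $\{\rho\le T\}=\{G_T>2gj\}$, and $G_{\rho-1}\le2gj$ on this event. By Ineq. (A.1) and Markov's inequality,

$$
P\{G_T>2g(j+1)\}\le\tfrac12\,P\{G_T>2gj\}.
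$$

The case $j=0$ is trivial, so the proposition follows by induction on $j$. □
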